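\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}

\newtheorem{thr}{Theorem}[section]
\newtheorem{lemma}[thr]{Lemma}
\newtheorem{coroll}[thr]{Corollary}
\newtheorem{prop}[thr]{Proposition}
\newtheorem{ass}[thr]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thr]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\blog}{\overline{\log}(K)}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\alg}{\mathfrak{A}}
\newcommand{\RSR}{\textup{\texttt{R-SR}}}
\newcommand{\RUCBE}{\textup{\texttt{R-UCBE}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}~~}

\title{A Short Proof of the Matching Error Bounds\\ for Stochastic Rising Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Stochastic Rising Bandits (SRBs), the mean reward of an arm grows with the number of its pulls. The main result of \citet{mussi} on fixed-budget Best Arm Identification (BAI) in this model is a lower bound on the error probability, together with an algorithm, \RSR, that matches it up to constants. We derive both bounds from the fact that one exponential weight has mean at most one. For the lower bound, we apply Jensen's inequality to a likelihood ratio and to its mirror image and multiply the results, so that the noise cancels. No Kullback--Leibler divergence, testing inequality, or concentration event is needed. The resulting lower bound has better constants than the original and holds for every budget and every number of arms. For \RSR, we show that the constant $8$ printed in the general upper bound is incorrect, and we prove the bound with the best possible constant, $16$.
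\end{abstract}

\section{Introduction}\label{sec:intro}

In a Multi-Armed Bandit \citep{lattimore}, a learner repeatedly picks one of $K$ arms and sees a noisy reward. In \emph{fixed-budget Best Arm Identification} \citep[BAI,][]{audibert}, it must name the best arm after $T$ pulls and is judged by its probability of error. \emph{Stochastic Rising Bandits} \citep[SRBs,][]{metelli} add the feature that pulling an arm improves it.

\citet{mussi} determined the order of the best achievable error exponent for BAI in SRBs. Let $H$ be the sum of the inverse squared gaps and let $\sigma^2$ be the noise level. They give a lower bound on the error probability with exponent of order $T/(\sigma^2H\log K)$, and they show that their algorithm Rising Successive Rejects (\RSR) attains this order when the budget is large enough. This pair of bounds is the result we reprove.

\head{Motivating Example.}Suppose that $K$ learning algorithms share $T$ units of training time and that only one will be deployed \citep{li2020,cella}. A pull trains one of them for one unit and returns a noisy validation score. The pair of bounds says that, given enough time, discarding the candidates one by one on the basis of their recent scores is optimal in the worst case, up to a constant in the exponent.

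\head{Original Contributions.}Our argument is self-contained and has three parts.
\begin{itemize}
\item We prove a \emph{mirror inequality} by two applications of Jensen's inequality (Section~\ref{sec:weights}). It replaces all the information-theoretic steps of earlier proofs.
\item We bound the error probability and the simple regret of \RSR\ (Section~\ref{sec:sr}). Here we depart from the printed statement, which is false: the constant $8$ in its exponent becomes $16$, and we account for the rounding of the window length. Under polynomial increments we recover the printed bound whenever the windows hold at least four samples.
\item We obtain both parts of the \emph{lower bound} from one inequality (Section~\ref{sec:lb}). The constants $8$ and $32$ improve to $4$ and $8$, and the conditions on $T$ and $K$ disappear.
\end{itemize}
Appendix~\ref{apx:proofs} contains the whole proof. We neither use nor reprove the other two results of \citet{mussi}, which concern the minimum budget and the optimistic algorithm \RUCBE\ (on the latter, see Appendix~\ref{apx:ucb}).

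\section{Problem Formulation}\label{sec:problem}

\noindent\textbf{Stochastic Rising Bandits.}~~We use the model of \citet{mussi}. Fix $K\ge2$, a budget $T\ge1$, and $\sigma>0$, and write $[n]=\{1,\dots,n\}$. Let $\mathcal F_t$ be generated by the random seed of the algorithm and the first $t$ rewards. In round $t\in[T]$ the algorithm pulls an $\mathcal F_{t-1}$-measurable arm $I_t\in[K]$ and receives
\[
x_t=\mu_{I_t}(N_{I_t,t})+\eta_t,\qquad N_{i,t}\coloneqq\sum_{s\le t}\ind\{I_s=i\}.
\]
Here $\mu_i(n)\in[0,1]$ for $n\in[T]$, and $\E[e^{\xi\eta_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2\xi^2/2}$ for all $\xi\in\mathbb R$. An instance $\bnu$ is \emph{Gaussian} if $\eta_t\sim\mathcal N(0,\sigma^2)$ given $\mathcal F_{t-1}$. An algorithm that stops early is padded with pulls that it ignores.

\begin{ass}[Rising and concave means]\label{ass:rising}
For each arm $i$, the increments $\gamma_i(n)\coloneqq\mu_i(n+1)-\mu_i(n)$ are non-negative and non-increasing in $n$.
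\end{ass}

\head{Learning Problem.}Let $(i)$ be the arm with the $i$-th largest mean after $T$ pulls. The optimal arm $(1)$ is assumed to be unique, and the gaps are $\Delta_{(i)}\coloneqq\mu_{(1)}(T)-\mu_{(i)}(T)$. An algorithm $\alg$ that recommends $\hat I$ has error probability and simple regret
\[
e_T(\bnu,\alg)\coloneqq\Prob_{\bnu}\big(\hat I\ne(1)\big),\qquad
r_T(\bnu,\alg)\coloneqq\mu_{(1)}(T)-\E_{\bnu}\big[\mu_{\hat I}(N_{\hat I,T})\big].
\]
The two complexity indices, which depend on $T$ through the gaps, are
\[
H_{1,2}(\bnu)\coloneqq\sum_{i=2}^K\Delta_{(i)}^{-2},\qquad
H_2(\bnu)\coloneqq\max_{2\le i\le K}i\,\Delta_{(i)}^{-2}.
\]

\head{Polynomial Increments.}The next assumption makes the budget requirement of \RSR\ explicit. The instances in the lower bound must also satisfy it.

\begin{ass}[Polynomial increments]\label{ass:poly}
For given $c>0$ and $\beta>1$, every arm satisfies $\gamma_i(n)\le cn^{-\beta}$ for $n\in[T]$.
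\end{ass}

\section{Exponential Weights}\label{sec:weights}

Call $w=(w_t)_{t\in[T]}$ \emph{predictable} if each $w_t$ is $\mathcal F_{t-1}$-measurable and takes finitely many real values. Define
\[
L(w)\coloneqq\sum_{t=1}^T\Big(w_t\eta_t-\frac{\sigma^2w_t^2}{2}\Big).
\]
Both bounds rest on the following standard fact.

\begin{lemma}[Exponential weight]\label{lem:weight}
For every predictable $w$, we have $\E[e^{L(w)}]\le1$.
\end{lemma}

With Markov's inequality, Lemma~\ref{lem:weight} gives the upper bound. With Jensen's inequality, it gives the next lemma, and hence the lower bound.

\begin{lemma}[Mirror inequality]\label{lem:mirror}
Let $\bnu$ be Gaussian, and let $\bnu'$ be obtained by adding a constant $d$ to the whole curve $\mu_k(\cdot)$. For every algorithm and every event $A\in\mathcal F_T$ with $\Prob_{\bnu}(A)>0$,
\[
\Prob_{\bnu'}(A)\ \ge\ \Prob_{\bnu}(A)^2\,\exp\Big(-\frac{d^2}{\sigma^2}\,\E_{\bnu}[N_{k,T}\mid A]\Big).
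\]
\end{lemma}

The log-likelihood ratio of $\bnu'$ to $\bnu$ has the form $L(w)$. The usual obstacle is its noise term $\sum_tw_t\eta_t$, which is no longer centered once we condition on $A$. The opposite shift $-d$ gives $L(-w)$, whose noise term has the opposite sign. By using the two shifts together, we never have to estimate this term.

\section{Phase-Based Algorithm: Rising Successive Rejects}\label{sec:sr}

\noindent\textbf{Algorithm.}~~\RSR\ takes a window parameter $\varepsilon\in(0,1/2)$. For $j\in[K-1]$, let
\[
\blog\coloneqq\frac12+\sum_{i=2}^K\frac1i,\qquad
N_j\coloneqq\Big\lceil\frac{T-K}{\blog\,(K+1-j)}\Big\rceil,\qquad
h_j\coloneqq\lfloor\varepsilon N_j\rfloor .
\]
All arms start active. In phase $j$, each active arm $i$ is pulled until it has $N_j$ pulls, and is scored by the average $\hat\mu_i(N_j)$ of its last $h_j$ rewards. One active arm of lowest score is then rejected. The last active arm is recommended. The total number of pulls is $N_{K-1}+\sum_jN_j\le T$.

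The scores are defined only if $h_1\ge1$, which we assume whenever we discuss \RSR. The window fraction after rounding is $\tilde\varepsilon\coloneqq\min_jh_j/N_j$. It equals $\varepsilon$ when all $\varepsilon N_j$ are integers. Since $\varepsilon N_j<h_j+1$ and $h_j\ge h_1$, it always satisfies
\begin{equation}\label{eq:round}
\tilde\varepsilon\ \ge\ \frac{h_1}{h_1+1}\,\varepsilon\ \ge\ \frac\varepsilon2 .
\end{equation}

\head{Bound on the Error Probability and Simple Regret.}We first treat general rising curves and then specialize to polynomial increments.

\begin{thr}\label{thr:upper}
Let Assumption~\ref{ass:rising} hold, and let $\theta\in[0,1)$ satisfy
\begin{equation}\label{eq:theta}
\mu_{(1)}(T)-\mu_{(1)}(N_j-h_j+1)\le\theta\,\Delta_{(K+1-j)}\qquad\text{for all }j\in[K-1].
\end{equation}
Then
\begin{align}
e_T(\bnu,\RSR)&\le\frac{K(K-1)}2\exp\Big(-\frac{(1-\theta)^2\,\tilde\varepsilon}{4\sigma^2}\cdot\frac{T-K}{\blog\,H_2(\bnu)}\Big),\label{eq:upper}\\
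r_T(\bnu,\RSR)&\le e_T(\bnu,\RSR)+\mu_{(1)}(T)-\mu_{(1)}(N_{K-1}).\label{eq:regret}
\end{align}
In particular, one may take $\theta=1/2$ whenever
\begin{equation}\label{eq:budget}
T\gamma_{(1)}\big(\lceil(1-\varepsilon)N_j\rceil\big)\le\tfrac12\Delta_{(K+1-j)}\qquad\text{for all }j\in[K-1].
\end{equation}
\end{thr}

Condition~\eqref{eq:budget} is the hypothesis of \citet[Section~5]{mussi}. Under it, the coefficient in~\eqref{eq:upper} is $\tilde\varepsilon/(16\sigma^2)$. Their explicit budget for polynomial increments allows a smaller $\theta$, and this yields the bounds of their corollary as printed.

\begin{coroll}\label{cor:poly}
Let Assumptions~\ref{ass:rising} and~\ref{ass:poly} hold, let $h_1\ge4$, and suppose that
\begin{equation}\label{eq:polybudget}
T\ge2K,\qquad
T^{\beta-1}\ge2^{\beta+1}c\,\Big(\frac{\blog}{1-\varepsilon}\Big)^{\beta}\max_{2\le i\le K}\frac{i^\beta}{\Delta_{(i)}}.
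\end{equation}
Then
\begin{equation}\label{eq:printed}
e_T(\bnu,\RSR)\le\frac{K(K-1)}2\exp\Big(-\frac{\varepsilon}{8\sigma^2}\cdot\frac{T-K}{\blog\,H_2(\bnu)}\Big),
\end{equation}
and $r_T(\bnu,\RSR)\le e_T(\bnu,\RSR)+c\,4^\beta T^{1-\beta}\,\blog^\beta$.
\end{coroll}

\begin{remark}[About the constant in the exponent]\label{rem:constant}
\citet{mussi} assert~\eqref{eq:printed} under Assumption~\ref{ass:rising} and~\eqref{eq:budget} alone. Their concentration step assigns to a difference of two scores the variance of a single score. Appendix~\ref{apx:constant} shows that the assertion fails for every $K\ge3$, even when no rounding occurs. It also shows that no constant below $16$ works for all $K$.
\end{remark}

\section{Error Probability Lower Bound}\label{sec:lb}

We now turn to arbitrary, possibly randomized, algorithms.

\begin{thr}\label{thr:lower}
Let $K\ge2$, $\sigma>0$, $c>0$, $\beta>1$, and $\overline H\ge4(K-1)$. There are two sets $\mathcal V_1,\mathcal V_2$, each consisting of $K$ Gaussian SRBs satisfying Assumptions~\ref{ass:rising} and~\ref{ass:poly}, such that the following holds for every budget $T$ and every algorithm $\alg$.
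\begin{itemize}
\item[(i)] Every $\bnu\in\mathcal V_1$ has $H_{1,2}(\bnu)\le\overline H$, and
\[
\max_{\bnu\in\mathcal V_1}e_T(\bnu,\alg)\ge\frac14\exp\Big(-\frac{4T}{\sigma^2\overline H}\Big).
\]
\item[(ii)] Every $\bnu\in\mathcal V_2$ has $H_{1,2}(\bnu)\le16K^2$, and
\[
\max_{\bnu\in\mathcal V_2}e_T(\bnu,\alg)\exp\Big(\frac{8T}{\sigma^2\log(K)\,H_{1,2}(\bnu)}\Big)\ge\frac14 .
\]
\end{itemize}
\end{thr}

We make three observations. First, Theorem~\ref{thr:lower} implies the error probability lower bound of \citet[Section~6]{mussi}. Their statement has $8$ and $32$ in place of $4$ and $8$, and it requires a minimum budget and $K\ge8^{1/(\beta-1)}$. The range $\overline H\ge4(K-1)$ covers every value that their construction produces, since the gaps of their base instance are at most $1/2$.

Second, the sets depend on neither the algorithm nor the budget. Their arms are vertical translates of one curve, which may be taken constant. When the gaps leave room inside $[0,1]$, as they always do in (ii), it may also be taken strictly rising.

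Third, \RSR\ matches part (ii). We have $(i-1)\Delta_{(i)}^{-2}\le H_{1,2}$, so $H_2\le2H_{1,2}$. Also, $\blog\le2\log K$. Hence, under~\eqref{eq:budget} and for $T\ge2K$, Equations~\eqref{eq:round} and~\eqref{eq:upper} give
\[
e_T(\bnu,\RSR)\le\frac{K(K-1)}2\exp\Big(-\frac{\varepsilon\,T}{256\,\sigma^2\log(K)\,H_{1,2}(\bnu)}\Big).
\]
Constant curves satisfy~\eqref{eq:budget} automatically, so the two bounds apply to the same instances.

\section{Related Works}\label{sec:related}

The closest works are those of \citet{mussi} and \citet{carpentier}. The latter proved the $\log K$ lower bound for stationary Bernoulli arms. We take the design of the instances from them: reflect one arm at a time about the best one, and space the gaps linearly so that a harmonic sum appears. Their change of measure uses uniform concentration of empirical divergences and a truncation of the pull counts. \citet{mussi} carry the design over to truncated polynomial curves. They must then check the increments, locate the crossing times, and compare the gaps at time $T$ with their limits, before applying a divergence decomposition and the Bretagnolle--Huber inequality. Translates of one curve make the first three steps unnecessary, and Lemma~\ref{lem:mirror} replaces the last two.

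The shortest earlier route to such bounds that we know is the method of \citet{kaufmann} and \citet{garivier}, used for fixed budgets by \citet{barrier}, \citet{degenne}, and \citet{goldberger}. It combines three results: the chain rule for the divergence under adaptive sampling, the data-processing inequality, and a lower estimate of the binary divergence. For events of probability at least $1/2$, it leads to the same constants as Lemma~\ref{lem:mirror}. Our gain is that none of the three results is needed.

Applying Jensen's inequality to a likelihood ratio conditionally on an event is not new \citep{kaufmann,wu}. In those works the inequalities are summed over a partition, to rebuild a divergence that must then be computed. Pairing a Gaussian shift with its opposite is also classical, from the bound on the measure of a shifted symmetric set \citep[see][]{lishao}. What we add is the combination of the two on a single event of an adaptive experiment.

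For the upper bound, the union over phases and rival arms is that of \citet{audibert}, as in \citet{mussi}. We only shorten the treatment of the bias, by comparing two arms pull by pull. The example in Appendix~\ref{apx:constant} has one close rival and otherwise distant arms. \citet{khair} use a similar device to prove sharpness for stationary Successive Rejects.

\section{Discussion and Conclusions}\label{sec:conclusions}

The matching error bounds for BAI in SRBs follow from one exponential weight. The lower bound does not depend on the shape of the reward curves. The upper bound depends on it only through monotonicity and the growth that the best arm still has ahead of it at each phase. The exact cancellation in Lemma~\ref{lem:mirror} is specific to Gaussian noise. That suffices for a lower bound over subgaussian instances, but the divergence method remains the more general tool for other reward families.

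\appendix

\section{Proofs and Derivations}\label{apx:proofs}

\subsection{Proofs of Section~\ref{sec:weights}}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Given $\mathcal F_{t-1}$, the factor $\exp(w_t\eta_t-\sigma^2w_t^2/2)$ has mean at most $1$. Remove the factors one at a time, for $t=T,\dots,1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
Let $w_t=d\sigma^{-2}\ind\{I_t=k\}$. Given the seed, the density of $(x_1,\dots,x_T)$ under $\bnu$ is proportional to $\prod_t\exp(-\eta_t^2/(2\sigma^2))$, where $\eta_t=x_t-\mu_{I_t}(N_{I_t,t})$. Passing to $\bnu'$ replaces $\eta_t$ by $\eta_t-\sigma^2w_t$, which multiplies the density by $e^{L(w)}$. By Lemma~\ref{lem:weight} and Jensen's inequality conditionally on $A$,
\begin{align*}
\Prob_{\bnu'}(A)=\E_{\bnu}\big[\ind_A\,e^{L(w)}\big]&\ \ge\ \Prob_{\bnu}(A)\,\exp\big(\E_{\bnu}[L(w)\mid A]\big),\\
1\ge\E_{\bnu}\big[\ind_A\,e^{L(-w)}\big]&\ \ge\ \Prob_{\bnu}(A)\,\exp\big(\E_{\bnu}[L(-w)\mid A]\big).
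\end{align*}
Multiply the two lines and use $L(w)+L(-w)=-d^2N_{k,T}/\sigma^2$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:sr}}

In this subsection we label the arms so that $(i)=i$.

\begin{proof}[Proof of Theorem~\ref{thr:upper}]
Phase $j$ has $r=K+1-j$ active arms, so one of them has a label $i\ge r$. For $i\ge r$, let $A_{j,i}$ be the event that arms $1$ and $i$ are active in phase $j$ and $\hat\mu_i(N_j)\ge\hat\mu_1(N_j)$. If arm $1$ is ever rejected, one of these $K(K-1)/2$ events occurs.

Fix such a pair $(j,i)$. Let $W=\{N_j-h_j+1,\dots,N_j\}$ and $g=(1-\theta)\Delta_r$. By monotonicity and~\eqref{eq:theta},
\[
\mu_1(n)-\mu_i(n)\ge\mu_1(T)-\theta\Delta_r-\mu_i(T)\ge g\qquad\text{for all }n\in W.
\]
Take $\lambda=g/(2\sigma^2)$ and the predictable weights
\[
w_t=\lambda\big(\ind\{I_t=i\}-\ind\{I_t=1\}\big)\ind\{N_{I_t,t}\in W\}.
\]
On $A_{j,i}$, exactly $2h_j$ weights are nonzero and $\sum_tw_tx_t\ge0$, so $\sum_tw_t\eta_t\ge\lambda h_jg$. On this event, therefore,
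\[
L(w)\ge\lambda h_jg-\sigma^2\lambda^2h_j=\frac{h_jg^2}{4\sigma^2}
\ge\frac{(1-\theta)^2\,\tilde\varepsilon}{4\sigma^2}\cdot\frac{T-K}{\blog\,H_2(\bnu)},
\]
where the last step uses $h_j\ge\tilde\varepsilon(T-K)/(r\,\blog)$ and $\Delta_r^2\ge r/H_2(\bnu)$. Lemma~\ref{lem:weight} and Markov's inequality give $\Prob(L(w)\ge x)\le e^{-x}$ for every $x$. A union bound now proves~\eqref{eq:upper}.

If $\hat I=1$, the recommended arm has at least $N_{K-1}$ pulls. Otherwise the loss is at most $1$. This proves~\eqref{eq:regret}.

Finally, $N_j-h_j=\lceil(1-\varepsilon)N_j\rceil$, and by concavity the left side of~\eqref{eq:theta} is at most $T\gamma_1(N_j-h_j)$. So~\eqref{eq:budget} gives $\theta=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Fix $j$, and let $r=K+1-j$ and $m=(1-\varepsilon)T/(2r\,\blog)$. The two conditions in~\eqref{eq:polybudget} give $N_j-h_j\ge m$ and $cTm^{-\beta}\le\Delta_r/2$, respectively. Since $\log y\le y/e$,
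\[
\mu_1(T)-\mu_1(N_j-h_j+1)\le c\int_m^Tx^{-\beta}\,dx\le cm^{1-\beta}\log\frac Tm\le\frac{cTm^{-\beta}}e\le\frac{\Delta_r}5 .
\]
Thus Theorem~\ref{thr:upper} applies with $\theta=1/5$, and $\tilde\varepsilon\ge4\varepsilon/5$ by~\eqref{eq:round}. As $(4/5)^3/4>1/8$, we obtain~\eqref{eq:printed}. For the regret, combine~\eqref{eq:regret} with $\mu_1(T)-\mu_1(N_{K-1})\le cTN_{K-1}^{-\beta}$ and $N_{K-1}\ge T/(4\,\blog)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:lb}}

\begin{proof}[Proof of Theorem~\ref{thr:lower}]
Let $0=g_1<g_2\le\dots\le g_K\le1/2$, to be chosen below. Let $f$ be any curve with values in $[g_K,1-g_K]$ that satisfies both assumptions, for example $f\equiv1/2$. Let $\bnu^1$ be the Gaussian SRB with means $\mu_i=f-g_i$, and obtain $\bnu^k$ from it by adding $2g_k$ to arm $k$. Each $\bnu^k$ satisfies both assumptions and has optimal arm $k$ and complexity
\[
H^{(k)}\coloneqq H_{1,2}(\bnu^k)=\sum_{i\ne k}(g_i+g_k)^{-2}.
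\]
Write $e_k=e_T(\bnu^k,\alg)$. Either claimed error bound holds if $e_1\ge1/2$, so assume that $A=\{\hat I=1\}$ has probability at least $1/2$ under $\bnu^1$. For $k\ge2$, Lemma~\ref{lem:mirror} gives
\[
e_k\ge\Prob_{\bnu^k}(A)\ge\frac14\exp\Big(-\frac{4g_k^2}{\sigma^2}\,\E_{\bnu^1}[N_{k,T}\mid A]\Big).
\]
The pull counts sum to $T$ on every run. Hence
\begin{equation}\label{eq:master}
\sum_{k=2}^K\frac1{g_k^2}\log\frac1{4e_k}\ \le\ \frac{4T}{\sigma^2}.
\end{equation}

\head{Part (i).}Take $g_k^2=(K-1)/\overline H\le1/4$ for all $k\ge2$. Then every $H^{(k)}$ is at most $\overline H$. If the bound failed, each logarithm in~\eqref{eq:master} would exceed $4T/(\sigma^2\overline H)$. This is impossible, because $\sum_{k\ge2}g_k^{-2}=\overline H$.

\head{Part (ii).}Take $g_k=(k-1)/(3K)$. Then every $H^{(k)}$ is at most $9K^2\sum_{m\ge1}m^{-2}<16K^2$. For $s=k-1\ge1$,
\[
g_k^2H^{(k)}\le s^2\sum_{m\ge s}m^{-2}\le1+s\le2s .
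\]
If the bound failed, the left side of~\eqref{eq:master} would exceed
\[
\frac{8T}{\sigma^2\log K}\sum_{k=2}^K\frac1{g_k^2H^{(k)}}\ \ge\ \frac{4T}{\sigma^2\log K}\sum_{s=1}^{K-1}\frac1s\ \ge\ \frac{4T}{\sigma^2},
\]
which is again impossible.
\end{proof}

\section{On the Necessity of the Constant 16}\label{apx:constant}

This appendix justifies Remark~\ref{rem:constant}. It is not used in the proofs above.

\begin{prop}
Let $K\ge3$, let $\varepsilon\in(0,1/2)$ be rational, and let
\[
0<C<C_K\coloneqq16\,\Big(1+\frac1{2\,\blog}\Big)^{-2}.
\]
There are a budget $T$ with $\tilde\varepsilon=\varepsilon$, a noise level $\sigma$, and a Gaussian SRB satisfying Assumption~\ref{ass:rising} and~\eqref{eq:budget}, for which~\eqref{eq:printed} with $C$ in place of $8$ is false.
\end{prop}

Note that $C_3=1024/121>8$ and that $C_K$ increases to $16$.

\begin{proof}
Choose $T>K$ so that no rounding occurs in any $N_j$ or $h_j$. This is possible because $\blog$ and $\varepsilon$ are rational. Write $N=N_{K-1}$, $h=h_{K-1}$, and $\Delta=1/(4\sqrt T)$, and set
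\[
\mu_1(n)=1-\frac{\Delta\,(T-n)}{2T},\qquad\mu_2\equiv1-\Delta,\qquad\mu_i\equiv0\quad(i\ge3).
\]
Then $T\gamma_1\equiv\Delta/2$, so~\eqref{eq:budget} holds. Also $H_2=2/\Delta^2$, so the bound to be refuted equals $\frac{K(K-1)}2\exp(-h\Delta^2/(C\sigma^2))$.

Draw all rewards independently in advance, so that every score is defined, and let $\sigma\to0$. The difference $\hat\mu_1(N)-\hat\mu_2(N)$ is Gaussian with variance $2\sigma^2/h$ and mean at most $g\coloneqq\frac\Delta2(1+N/T)$. Hence the event $D$ that it is negative satisfies
\[
\Prob(D)\ge\exp\Big(-(1+o(1))\frac{hg^2}{4\sigma^2}\Big).
\]
Let $B$ be the event that $\hat\mu_i(N_j)\ge\hat\mu_2(N_j)$ for some $j$ and some $i\ge3$. Since $1-\Delta\ge1/2$, we have $\Prob(B)\le K^2\exp(-1/(16\sigma^2))$. This is $o(\Prob(D))$, because $hg^2\le T\Delta^2=1/16$.

Outside $B$, arm $2$ reaches the last phase, since every earlier phase has an active arm $i\ge3$. Thus \RSR\ errs on $D\setminus B$. Finally, $N/T<1/(2\,\blog)$ gives $hg^2/4\le h\Delta^2/C_K<h\Delta^2/C$. The bound therefore fails for small $\sigma$.
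\end{proof}

\section{On the Optimistic Algorithm}\label{apx:ucb}

We leave out \RUCBE\ because its guarantee fails with the recommendation rule as printed \citep[Section~4]{mussi}. The algorithm pulls, and finally recommends, the arm of largest index. For a noiseless arm of constant mean $\mu$ with $n$ pulls, the index is
\[
\mu+\sigma\sqrt a\,(T-n+h-1)\,h^{-3/2},\qquad h=\lfloor\varepsilon n\rfloor,
\]
or $+\infty$ if $h=0$. The guarantee is $e_T\le2TKe^{-a/10}$ for exploration parameters $a$ with $\sum_{i\ne(1)}y_i(a)<T$. For a constant arm, $y_i(a)$ is the largest integer $y$ such that $2T\sigma\sqrt a\,\lfloor\varepsilon y\rfloor^{-3/2}$ is at least the gap of arm $i$.

Take two noiseless arms with means $1/2$ and $0$, and let $T=12$, $\varepsilon=1/4$, and $\sigma\sqrt a=1/10$. Then $y_2(a)=11<T$. After four pulls of each arm, the index of arm $2$ is $0.8$. The index of arm $1$ takes the values $1.3,\,1.2,\,1.1,\,1.0$, so arm $1$ receives the last four pulls. Its index then drops to $0.5+0.5\cdot2^{-3/2}<0.8$, and arm $2$ is recommended. Thus $e_T=1$, although $a$ can be made arbitrarily large by taking $\sigma$ small.

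\end{document}
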